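# Short Proofs of the Guarantees for Incremental Randomized Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang & Liao (2019) gave two guarantees for incremental randomized sketching: a $1+\epsilon$ relative-error bound for kernel matrix approximation, and a regret bound for their online algorithm SkeGD. We give short, self-contained proofs. The approximation theorem is proved in full, including its subspace embedding claim, from the inequalities of Cauchy–Schwarz, Jensen and Markov. The regret analysis becomes one telescoping sum and one completed square. It is deterministic and uses no property of the sketches. We also show that the regret bound is false as printed, because bounded predictions do not keep the weights bounded when the feature mapping changes. Our bound accounts for these changes explicitly, and gives the printed bound with probability one when the new weights are bounded and a mild stepsize condition holds.

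## 1. Introduction

An online kernel learner with bounded memory has to replace the kernel by an approximation. Its regret is usually analyzed by first bounding the error of the approximate kernel matrix and then converting this error into a loss. Yang et al. (2012) gave such a conversion in the offline setting, and Lu et al. (2016) used this approach for online Nyström learning. Zhang & Liao (2019) extended it to incrementally updated sketches. But their regret analysis involves a low-rank approximation theorem, a coherence condition for column sampling, and a sequence of intermediate optimal hypotheses. Wen et al. (2024) kept the same architecture for a second-order algorithm.

The approximation theorem follows the fast model of Wang et al. (2016). Its hardest ingredient is that the sparse transform of Kane & Nelson (2014) is a subspace embedding. Nelson & Nguyễn (2013) proved this by expanding trace moments into multigraphs and packing spanning trees. Cohen (2016) improved the logarithmic factors through trace inequalities. Heidary (2026) obtained the conjectured parameters for the fully independent transform by a coupling and a detailed analysis of operators on a Fock space. These refinements are stronger than the approximation theorem needs.

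In this paper, we shorten both arguments. The embedding follows by applying one elementary inequality twice, first inside a block of the sketch and then across the blocks. The regret bound follows by comparing both the learner and its competitor with the zero hypothesis, which every feature mapping can represent. The printed regret bound needs a correction, so we state our additional conditions in Corollary 1 and give a counterexample to the uncorrected statement in Proposition 1. Our description of the original analysis rests on the proof sketches in its main text; we did not have access to its supplement.

## 2. Notations and Preliminaries

We write $\|\cdot\|$ for Hilbert space norms and the spectral norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $A^\dagger$ for the pseudoinverse. The examples are $(x_t,y_t)$, $t\in[T]$. The kernel $\kappa$ has reproducing kernel Hilbert space $\mathcal H_\kappa$ and kernel matrix $K\in\mathbb R^{T\times T}$, with eigenvalues $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$.

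### 2.1. Kernel Matrix Approximation

Let $C\in\mathbb R^{T\times s_{\mathrm m}}$ consist of sampled columns of $K$, and let $S\in\mathbb R^{T\times s_{\mathrm p}}$ be a sketch matrix drawn independently of $C$. The modified Nyström approximation and its sketched version are $CF_{\mathrm{mod}}C^\top$ and $CF_{\mathrm{sk}}C^\top$, where

$$F_{\mathrm{mod}}=C^\dagger K(C^\top)^\dagger,\qquad F_{\mathrm{sk}}=(S^\top C)^\dagger\,S^\top KS\,(C^\top S)^\dagger .$$

The rank-one updates of Zhang & Liao maintain $S^\top C$ and $S^\top KS$ exactly, so we work with these formulas directly.

### 2.2. Randomized Sketches

Let $s_{\mathrm p}=db$. For $h\in[d]$ and $i\in[T]$, let $z_{hi}$ be independent and uniform on $\{\pm e_1,\dots,\pm e_b\}\subset\mathbb R^b$. The sparse Johnson–Lindenstrauss transform $S$ with $d$ blocks has $i$-th row

$$d^{-1/2}\,(z_{1i}^\top,\dots,z_{di}^\top).$$

Limited independence is treated in Remark 1.

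## 3. Sketched Online Gradient Descent

At round $t$, SkeGD has a feature mapping $\phi_t$ and a weight vector $w_t$, and predicts $p_t=\langle w_t,\phi_t(x_t)\rangle$.

The first stage uses $w_1=0$ and $\phi_t(x)=\kappa(x,\cdot)$. It stores the examples with nonzero loss and ends at the round $T_0<T$ in which their number reaches the budget $B$. Then $s_{\mathrm m}$ landmarks $\tilde x_j$ are sampled uniformly from the stored examples. The second stage uses

$$\phi(x)^\top=\big[\kappa(x,\tilde x_1),\dots,\kappa(x,\tilde x_{s_{\mathrm m}})\big]\,(S^\top C')^\dagger V\Sigma^{1/2}. \tag{1}$$

Here $K'$ is the kernel matrix of the stored examples, $C'$ consists of its landmark columns, $S$ has one row per stored example, and $V\Sigma V^\top$ is the rank-$k$ SVD of $S^\top K'S$. Given an update cycle $\rho\ge1$, the *updating rounds* are $\mathcal U=\{T_0<t\le T: t\equiv1 \pmod\rho\}$. In each of them $x_t$ is stored and (1) is recomputed.

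Whenever the mapping changes, the weights restart from

$$r_t=p_t\,\frac{\phi_{t+1}(x_t)}{\|\phi_{t+1}(x_t)\|^2},\qquad t\in\{T_0\}\cup\mathcal U, \tag{2}$$

which reproduces the current prediction. We consider runs on which (2) is defined, taking $r_t=0$ if $p_t=0$.

Put $(\bar w_t,\psi_t)=(r_t,\phi_{t+1}(x_t))$ for $t\in\mathcal U$, and $(\bar w_t,\psi_t)=(w_t,\phi_t(x_t))$ otherwise. In both cases $\langle\bar w_t,\psi_t\rangle=p_t$. Let $g_t$ be a subgradient of the loss $\ell(\cdot,y_t)$ at $p_t$. With stepsize $\eta>0$ and regularization parameter $\lambda>0$, the gradient step is

$$v_t=\bar w_t-\eta\,(g_t\psi_t+\lambda\bar w_t). \tag{3}$$

The algorithm sets $w_{t+1}=v_t$, except that $w_{T_0+1}=r_{T_0}$. Its regret against $f\in\mathcal H_\kappa$ is

$$\mathcal R(T,f)=\sum_{t=1}^T\Big(\ell(p_t,y_t)+\frac\lambda2\|w_t\|^2-\ell(f(x_t),y_t)-\frac\lambda2\|f\|^2\Big).$$

## 4. Theoretical Analysis

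We prove the approximation property first and then analyze the regret. The two proofs are independent, and neither invokes an external theorem.

### 4.1. Low-Rank Approximation Property

Fix $\epsilon_0,\delta_0\in(0,1)$, put $q=2\lceil\log_2(s_{\mathrm m}/\delta_0)\rceil$ and $\tau=s_{\mathrm m}/s_{\mathrm p}$, and assume

$$d\ge256\,q^3/\epsilon_0,\qquad s_{\mathrm p}\ge2s_{\mathrm m}d/\epsilon_0 . \tag{4}$$

Thus $d=\Theta(q^3/\epsilon_0)$ and $s_{\mathrm p}=\Omega(s_{\mathrm m}q^3/\epsilon_0^2)$ suffice. In the lemmas, $U\in\mathbb R^{T\times m}$ is a fixed matrix with $1\le m\le s_{\mathrm m}$ orthonormal columns and rows $u_i^\top$.

We begin with a standard second-moment computation (compare Nelson & Nguyễn, 2013, Theorem 3).

**Lemma 1** (Second Moment). *For every $a\in\mathbb R^T$,*

$$\mathrm E\,\|U^\top(SS^\top-I)a\|^2\le\frac{m\|a\|^2+\|U^\top a\|^2}{s_{\mathrm p}}.$$

*Proof.* The diagonal of $SS^\top-I$ vanishes. Its entries $c_{ij}=d^{-1}\sum_h\langle z_{hi},z_{hj}\rangle$, $i<j$, are centered and uncorrelated because of the random signs, and $\mathrm Ec_{ij}^2=1/(db)=1/s_{\mathrm p}$. The vector in question is $\sum_{i<j}c_{ij}(a_ju_i+a_iu_j)$, so its second moment is at most

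$$\frac1{2s_{\mathrm p}}\sum_{i,j}\|a_ju_i+a_iu_j\|^2=\frac{m\|a\|^2+\|U^\top a\|^2}{s_{\mathrm p}}.\qquad\square$$

Say that a random vector has *degree at most $n$* if it is a sum of terms that each depend on at most $n$ of the variables $z_{hi}$. Write $\|\xi\|_{L^2}^2=\mathrm E\|\xi\|^2$. For a random matrix $X$, define

$$N_n(X)=\sup\big\{\mathrm E[\zeta^\top X\xi]:\ \xi,\zeta\text{ have degree at most }n,\ \ \|\xi\|_{L^2}=\|\zeta\|_{L^2}=1\big\}.$$

Choosing $\zeta$ proportional to $X\xi$ shows that

$$\|X\xi\|_{L^2}\le N_n(X)\|\xi\|_{L^2}\quad\text{if }\xi\text{ and }X\xi\text{ have degree at most }n. \tag{5}$$

**Lemma 2** (Independent Sums). *Let $X_i$ be centered random matrices that depend on disjoint groups of the variables. Suppose that $N_n(X_i)\le R$ for all $i$, and that $\sum_i\mathrm EX_i^\top X_i$ and $\sum_i\mathrm EX_iX_i^\top$ have norm at most $\sigma^2$. Then*

$$N_n\Big(\sum_iX_i\Big)\le2\sigma\sqrt n+nR.$$

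*Proof.* Let $E_i$ average over the $i$-th group, and put $D_i=I-E_i$. Neither operator increases the degree. Let $\xi,\zeta$ be as in the definition of $N_n$. We claim that

$$\sum_i\|D_i\xi\|_{L^2}^2\le n,\qquad\sum_i\|X_iE_i\xi\|_{L^2}^2\le\sigma^2. \tag{6}$$

For the first bound, choose for each variable an orthonormal basis of its functions that contains the constant $1$, and expand $\xi$ in the product basis. Only products with at most $n$ nonconstant factors occur. The operator $D_i$ keeps a product if it has a nonconstant factor in group $i$, and annihilates it otherwise. So each product is counted at most $n$ times.

For the second bound, put $M_i=\mathrm EX_i^\top X_i\succeq0$. Since $X_i$ is independent of $E_i\xi$, Jensen's inequality gives

$$\sum_i\|X_iE_i\xi\|_{L^2}^2=\sum_i\mathrm E\big[(E_i\xi)^\top M_iE_i\xi\big]\le\sum_i\mathrm E[\xi^\top M_i\xi]\le\sigma^2 .$$

The bounds (6) hold likewise for $\zeta$ and $X_i^\top$. Because $X_i$ is centered, $\mathrm E[(E_i\zeta)^\top X_iE_i\xi]=0$, and hence

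$$\mathrm E[\zeta^\top X_i\xi]=\mathrm E[(D_i\zeta)^\top X_iE_i\xi]+\mathrm E[(X_i^\top E_i\zeta)^\top D_i\xi]+\mathrm E[(D_i\zeta)^\top X_iD_i\xi].$$

The last term is at most $R\|D_i\zeta\|_{L^2}\|D_i\xi\|_{L^2}$. Sum over $i$. By Cauchy–Schwarz and (6), the three sums are at most $\sigma\sqrt n$, $\sigma\sqrt n$ and $nR$. $\square$

**Lemma 3** (Subspace Embedding). *Let $G=U^\top SS^\top U$. Under (4), $\|G-I\|\le\epsilon_0/4$ with probability at least $1-\delta_0$.*

*Proof.* Put $A_h=\sum_iz_{hi}u_i^\top$ and $Y_h=A_h^\top A_h-I$, so that $G-I=d^{-1}\sum_hY_h$.

*Inside a block.* The summands $z_{hi}u_i^\top$ are centered and have norm at most $1$. Their two variance sums are $I_m$ and $(m/b)I_b$, and $b\ge m$ by (4). Since $q\ge2$, Lemma 2 gives

$$N_{q+1}(A_h)\le2\sqrt{q+1}+q+1\le4q.$$

By (5), for $\xi$ of degree at most $q$ and unit $L^2$ norm, $\mathrm E[\xi^\top Y_h\xi]=\|A_h\xi\|_{L^2}^2-1$ lies in $[-1,16q^2]$. As $Y_h$ is symmetric, $N_q(Y_h)\le16q^2$.

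*Across the blocks.* The $Y_h$ are independent and centered, so $\sum_h\mathrm E(Y_h/d)^2=\mathrm E(G-I)^2$. Applying Lemma 1 to vectors $a$ in the range of $U$ bounds the norm of this matrix by $(m+1)/s_{\mathrm p}\le2\tau$. Lemma 2 and (4) now give

$$N_q(G-I)\le\sqrt{8q\tau}+\frac{16q^3}d\le\frac{\epsilon_0}{16}+\frac{\epsilon_0}{16}=\frac{\epsilon_0}8.$$

Multiplication by $G-I$ raises the degree by at most $2$. Applying (5) $q/2$ times, we get

$$\mathrm E\|G-I\|^q\le\sum_{j=1}^m\big\|(G-I)^{q/2}e_j\big\|_{L^2}^2\le m(\epsilon_0/8)^q. \tag{7}$$

By Markov's inequality, the failure probability is at most $m2^{-q}\le\delta_0$. $\square$

We can now prove Theorem 1 of Zhang & Liao (2019), using the orthogonal decomposition familiar from sketched regression (Sarlós, 2006; Wang et al., 2016).

**Theorem 1** (Low-Rank Approximation Property). *Assume (4). For every fixed $U_{\mathrm m}\in\mathbb R^{T\times s_{\mathrm m}}$ with orthonormal columns, all singular values of $S^\top U_{\mathrm m}$ lie in $[1-\epsilon_0,1+\epsilon_0]$ with probability at least $1-\delta_0$. Moreover, let $K$ be any symmetric matrix, let $C\in\mathbb R^{T\times s_{\mathrm m}}$ be independent of $S$, and let $\delta_1,\delta_2\in(0,1)$. With probability at least $1-\delta_0-\delta_1-\delta_2$,*

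$$\|CF_{\mathrm{sk}}C^\top-K\|_{\mathrm F}^2\le(1+\epsilon)\|CF_{\mathrm{mod}}C^\top-K\|_{\mathrm F}^2,$$

*where*

$$\sqrt\epsilon=2\tau\sqrt{\frac T{\delta_1\delta_2}}+\sqrt{\frac{2\tau}{\delta_2}}\,(\epsilon_0^2+2\epsilon_0+2).$$

*Proof.* The first claim follows from Lemma 3. For the second, condition on $C$, which we may assume is nonzero. Write $C=UC_0$, where $U$ is an orthonormal basis of the range of $C$ and $C_0$ has full row rank. Put $P=UU^\top$ and $K_0=K-PKP$. Then $CF_{\mathrm{mod}}C^\top=PKP$, $U^\top K_0U=0$ and $(I-P)K=(I-P)K_0$.

Outside an event of probability $\delta_0$, Lemma 3 gives $\|G^{-1}\|\le4/3<\sqrt2$. In that case $S^\top U$ has full column rank, so $(S^\top C)^\dagger=C_0^\dagger G^{-1}U^\top S$ and

$$C(S^\top C)^\dagger S^\top=U(U^\top+H),\qquad H=G^{-1}U^\top SS^\top(I-P).$$

Therefore $CF_{\mathrm{sk}}C^\top-K=U\Delta U^\top-K_0$, where $\Delta=HKU+(HKU)^\top+HKH^\top$. Since $U^\top K_0U=0$,

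$$\|CF_{\mathrm{sk}}C^\top-K\|_{\mathrm F}^2=\|K_0\|_{\mathrm F}^2+\|\Delta\|_{\mathrm F}^2 .$$

The columns of $I-P$ and of $(I-P)K$ are annihilated by $U^\top$. Sum Lemma 1 over the columns of each matrix and apply Markov's inequality. Outside two further events, of probabilities at most $\delta_1$ and $\delta_2$,

$$\|H\|_{\mathrm F}^2\le\frac{2\tau T}{\delta_1},\qquad\|HK\|_{\mathrm F}^2\le\frac{2\tau}{\delta_2}\|K_0\|_{\mathrm F}^2 .$$

Hence $\|\Delta\|_{\mathrm F}\le(2+\|H\|_{\mathrm F})\|HK\|_{\mathrm F}\le\sqrt\epsilon\,\|K_0\|_{\mathrm F}$. $\square$

**Remark 1.** The proof allows $2$ in place of $\epsilon_0^2+2\epsilon_0+2$. It also covers $2q$-wise independent variables $z_{hi}$, since the expectation in Lemma 1 and the middle expression in (7) are then unchanged. This is $O(\log T)$-wise independence when $\delta_0\ge T^{-O(1)}$.

Zhang & Liao write $d=\Theta(\log^3s_{\mathrm m})$, suppressing the dependence on $\epsilon_0$ and $\delta_0$. Condition (4) restores it exactly as in Theorem 9 of Nelson & Nguyễn (2013). Some such dependence is necessary. Two given rows of $S$ coincide with probability $(d/(2s_{\mathrm p}))^d$, and this exceeds small $\delta_0$ if $d$ is fixed and $s_{\mathrm p}$ is polylogarithmic in $1/\delta_0$.

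**Remark 2.** Lemma 2 is an inequality of matrix Bernstein type (compare Tropp, 2012). The idea of bounding moments by letting the random matrix act on a graded space of functions is used by Heidary (2026) for this sketch and by Bandeira et al. (2026) for matrix concentration. The three-term splitting is familiar from free probability (Voiculescu, 1998). The saving here comes from using the same quantity $N_n$ in the hypothesis and the conclusion, so that the lemma can be iterated without coupling, truncation or enumeration.

### 4.2. Regret Analysis

Following Zhang & Liao, we assume that the loss is convex and $L$-Lipschitz, both in the prediction and in the weight vector. What we use is $|g_t|\le L$ and $\|g_t\psi_t\|\le L$.

**Theorem 2** (Regret Bound). *Let $\alpha=\eta\lambda<1$, and put*

$$J=\|r_{T_0}\|^2+(1-\alpha)\sum_{t\in\mathcal U}\big(\|r_t\|^2-\|w_t\|^2\big),\qquad\Gamma=\min\Big\{\frac{L^2}{1-\alpha},\ \max_t\|g_t\psi_t+\lambda\bar w_t\|^2\Big\}.$$

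*For every realization of the sketches and every $f\in\mathcal H_\kappa$,*

$$\mathcal R(T,f)\le\frac J{2\eta}+\frac{\eta\Gamma T}2+\frac{L^2\lambda_1(K)}{2\lambda}. \tag{8}$$

*Proof.* By convexity,

$$\mathcal R(T,f)\le\underbrace{\sum_t\Big(g_tp_t+\frac\lambda2\|w_t\|^2\Big)}_{\text{learner}}+\underbrace{\sum_t\Big(-g_tf(x_t)-\frac\lambda2\|f\|^2\Big)}_{\text{competitor}}.$$

Let $g=(g_1,\dots,g_T)^\top$. The function $\sum_tg_t\kappa(x_t,\cdot)$ has squared norm $g^\top Kg$, so the competitor's sum is at most

$$\|f\|\sqrt{g^\top Kg}-\frac{\lambda T}2\|f\|^2\le\frac{g^\top Kg}{2\lambda T}\le\frac{L^2\lambda_1(K)}{2\lambda}.$$

For the learner's sum, expand (3) in two ways, using $\langle\bar w_t,\psi_t\rangle=p_t$:

$$\begin{aligned}\|v_t\|^2&=(1-2\alpha)\|\bar w_t\|^2-2\eta g_tp_t+\eta^2\|g_t\psi_t+\lambda\bar w_t\|^2,\\ \frac{\|v_t\|^2}{1-\alpha}&=(1-\alpha)\|\bar w_t\|^2-2\eta g_tp_t+\frac{\eta^2\|g_t\psi_t\|^2}{1-\alpha}.\end{aligned}$$

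Whichever term attains the minimum in $\Gamma$, one of these identities gives $2\eta g_tp_t\le(1-\alpha)\|\bar w_t\|^2-\|v_t\|^2+\eta^2\Gamma$. Adding $\alpha\|w_t\|^2$, we obtain

$$2\eta\Big(g_tp_t+\frac\lambda2\|w_t\|^2\Big)\le\big(\|w_t\|^2-\|v_t\|^2\big)+(1-\alpha)\big(\|\bar w_t\|^2-\|w_t\|^2\big)+\eta^2\Gamma .$$

Sum over $t$. The first bracket on the right telescopes within each stage, and totals at most $\|w_1\|^2+\|w_{T_0+1}\|^2=\|r_{T_0}\|^2$. The second bracket vanishes outside $\mathcal U$. So the learner's sum is at most $J/(2\eta)+\eta\Gamma T/2$. $\square$

**Remark 3.** The telescoping is that of Zinkevich (2003). The bound on the competitor corresponds to the comparison between a kernel and its approximation in Yang et al. (2012) and Lu et al. (2016), with the approximate kernel taken to be zero.

We next derive Theorem 2 of Zhang & Liao (2019). Its hypotheses are the Lipschitz condition above, $\kappa\le1$, $T_0=B$, $|p_t|\le C_f$, and $\rho=\lfloor\theta(T-B)\rfloor$ with $\theta\in(0,1)$. It also assumes polynomial decay, which their Remark 2 defines as $\lambda_i(K)\le R_0i^{-\beta}$ for constants $R_0$ and $\beta>1$. Finally, it requires the sketch sizes of Theorem 1 and $s_{\mathrm m}=\Omega(\mu k\log k)$, where $\mu$ is the coherence of the final matrix $K'$. The conclusion is that, with probability at least $1-\delta_0-\delta_1-\delta_2$,

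$$\mathcal R(T,f^*)\le\frac{\|w_Z^*\|^2+C_f^2}{2\theta\eta}+\frac{\eta L^2T}2+\frac{\sqrt{1+\epsilon}}\lambda\,O(\sqrt B)+\frac1{\lambda(\beta-1)}\Big(\frac32-\frac{B+1/\theta}T\Big). \tag{9}$$

Here $f^*$ minimizes the regularized average loss over $\mathcal H_\kappa$, and $w_Z^*$ is the longest of the corresponding minimizers in the sketched features over prefixes of the data.

**Corollary 1** (Bound of Zhang & Liao, Corrected). *In addition to these hypotheses, let $T\ge4$ and assume:*

1. *(Restarts.) Either the feature vectors $\phi_t(x_t)$ and $\phi_{t+1}(x_t)$ have unit length at the restart rounds, or all restart vectors satisfy $\|r_t\|\le C_f/2$.*
2. *(Stepsize.) Either $\eta\lambda\le T^{-1/2}$, or $\eta\lambda<1$ and $L$ also bounds the regularized gradients in (3).*

*Then (9) holds surely, whatever the sketch sizes and the coherence. More precisely,*

$$\mathcal R(T,f^*)\le\frac{C_f^2}{2\theta\eta}+\frac{\eta L^2T}2+\frac{L^2(R_0+2)}{2\lambda}.$$

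*Proof.* With unit features, $\|r_{T_0}\|=|p_{T_0}|\le C_f$, and $\|r_t\|=|p_t|\le\|w_t\|$ for $t\in\mathcal U$. Thus $J\le C_f^2$. In the other case, $\rho\ge\theta(T-B)/2$ shows that there are at most $2/\theta+2\le4/\theta$ restarts. In both cases $J\le C_f^2/\theta$.

If $L$ bounds the regularized gradients, then $\Gamma\le L^2$. If $\alpha\le T^{-1/2}\le1/2$, then

$$\frac{\eta\Gamma T}2\le\frac{\eta L^2T}2+\frac{L^2}\lambda\cdot\frac{\alpha^2T}{2(1-\alpha)}\le\frac{\eta L^2T}2+\frac{L^2}\lambda.$$

Insert these bounds and $\lambda_1(K)\le R_0$ into (8). The resulting term $O(1)/\lambda$ is covered by the third term of (9). The last term of (9) is positive, because $\rho\ge1$ implies $B+1/\theta\le T$. $\square$

**Remark 4.** The factor $1/2$ in the restart condition only pays for rounding. If $\theta(T-B)$ is an integer dividing both $B$ and $T-B$, then $|\mathcal U|=1/\theta$ and $B+1\in\mathcal U$, and $\|r_t\|\le C_f$ already gives $J\le\alpha C_f^2+(1-\alpha)C_f^2/\theta\le C_f^2/\theta$.

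The stepsize condition holds whenever $\eta=T^{-1/2}$ and $\lambda\le1$. This is the stepsize with which Zhang & Liao derive their $O(\sqrt T)$ rates. For any other $\eta\lambda<1$, Theorem 2 loses only a factor $1/(1-\eta\lambda)$ in the term $\eta L^2T/2$.

### 4.3. Limits of the Regret Bound

This subsection is not needed for the proofs above. It shows that some condition on the restarts is unavoidable, and that nothing essential was lost by ignoring the sketches.

**Proposition 1** (Unbounded Restarts). *There are instances on which, with probability greater than $1/2$, the run satisfies all hypotheses of Zhang & Liao and our stepsize condition, and yet violates (9) by an arbitrarily large amount.*

*Proof.* Take $k=\beta=2$, $\delta_0+\delta_1+\delta_2<1/2$, and sketch sizes admissible for $\mu\le2$. Choose an odd $B>\max\{s_{\mathrm p},4s_{\mathrm m}\}$, and set

$$T=B+B^2,\qquad\theta=1/B,\qquad\eta=\lambda=T^{-1/2},\qquad c^2=1/(8T).$$

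Use the linear kernel on $\mathbb R^2$, the hinge loss, and labels $y_t=1$. For $\gamma\in(0,1)$, let the first $B-2$ examples be $ce_1$ and all later ones be $x'=c(\gamma e_1+e_2)$.

The matrix $K$ has rank two and trace at most $1/4$, so $\lambda_i(K)\le i^{-2}$. First-stage predictions lie in $[0,1/4]$, so $T_0=B$. Also $p_B\ge\eta c^2$, since $x_{B-1}=x_B$ and all kernel values are nonnegative. The algorithm eventually stores $B-2$ copies of $ce_1$ and $B+2$ copies of $x'$, so $\mu=B/(B-2)\le2$.

With probability at least $1-2s_{\mathrm m}/B>1/2$, every landmark equals $ce_1$. Assume this event. Let $X$ have the currently stored examples as rows, and put $A=S^\top X$ and $\omega=Ae_1$. Then $S^\top K'S=AA^\top$ and $S^\top C'=c\,\omega\mathbf 1^\top$. If $\omega\ne0$, formula (1) gives

$$\|\phi(x')\|=c\gamma\,\|A^\top\omega\|/\|\omega\|^2\ge c\gamma.$$

At $\gamma=0$, the entries in the first block of $\omega$ sum to an odd multiple of $c/\sqrt d$, so $\omega\neq0$. There are only finitely many sketches. Hence there is an $M$, independent of $\gamma$, such that $0<\|\phi_t(x')\|\le M\gamma\le1$ for all $t>B$ and all small $\gamma$. In particular $L=1$ is valid.

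Restarts preserve the prediction at $x'$. A gradient step multiplies it by $1-\eta\lambda$ and adds a number in $[0,\eta]$, which is zero if the prediction exceeds $1$. So $C_f=2$ is valid.

The zero hypothesis has loss $1$ in each round. Thus $\|w_Z^*\|^2\le2/\lambda$, and the right side of (9) stays bounded as $\gamma\to0$. On the other hand,

$$\mathcal R(T,f^*)\ge\frac\lambda2\|w_{B+1}\|^2-T\ge\frac\lambda2\Big(\frac{\eta c^2}{M\gamma}\Big)^2-T\longrightarrow\infty.\qquad\square$$

**Remark 5.** The decay hypothesis concerns the unnormalized matrix $K$, so it forces a bounded trace. When $\kappa(x,x)=1$, the constant $R_0$ must grow linearly with $T$, as it does in Li & Liao (2023). Theorem 2 remains valid in that case, but no analysis of the sketches can remove its last term.

To see this, keep the kernel, loss and parameters of Proposition 1, but take $c^2=\lambda$. Let the first $B$ examples be $ce_1$ and the rest be $ce_2$. Then $\mu=1$, $\lambda_1(K)=(T-B)\lambda$, and every second-stage prediction is zero. Against $f=(c/\lambda)\langle e_2,\cdot\rangle$,

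$$\mathcal R(T,f)\ge\frac{\lambda_1(K)}{2\lambda}-\frac{3B}2=\frac T2-2B.$$

Since $B\le\sqrt T$, the last term of (8) is asymptotically attained.

## 5. Conclusion

The two guarantees for incremental randomized sketching have short and independent proofs. The approximation theorem follows from one second moment, two applications of Lemma 2, and an orthogonal decomposition. The regret bound, corrected for the size of the restart vectors, follows from a comparison with the zero hypothesis. Its sublinear rate comes from the assumed bound on $\lambda_1(K)$ and does not depend on the accuracy of the sketches.
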